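\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second Moments Prove the Limits of Image-level Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruned network can keep its image-level output and still lose its features. Li, Li, Qian and Wang \cite{LLQW} support this claim with two theorems. In a random linear convolutional network, pruning a proportion $p$ of the weights can change the pooled output by $O(p^{3/2})$ and the feature map by $\Omega(p^{1/2})$. In a wide ReLU convolutional network, pruning and finetuning leave the weights at normalized distance at least $p/2$ from the pre-trained ones. We give short, self-contained proofs of both. For the first, a one-sided mask replaces the Fourier analysis by a law of large numbers. We also identify degenerate cases that the original statement must exclude. For the second, one application of Chebyshev's inequality and one induction replace nine lemmas.
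\end{abstract}

\section{Introduction}

Winning tickets \cite{FC} found by image classification transfer only partly to detection and segmentation \cite{Girish}. Li et al.\ \cite{LLQW} explain this in two models, the linear convolutional neural network (LCNN) and the one-hidden-layer ReLU convolutional neural network (ORCNN). They state one theorem for each model. We prove both and keep their numbering.

The ORCNN theorem has the longer proof. That proof expands the squared loss after a gradient step into three terms and splits one of them according to the activation patterns. It then bounds the least eigenvalues of three random Gram matrices, two of which change with time. The LCNN proof computes seven moment and probability estimates and propagates them through the layers at every Fourier frequency. Most of this work can be avoided.

This paper contributes the following.
\begin{itemize}
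\item We prove the ORCNN theorem from four averages at initialization and the triangle inequality. For failure probability $\delta$, width $\mathrm{poly}(n)/\delta$ suffices. The theorem in \cite{LLQW} asks for $\mathrm{poly}(n)/\delta^2$, and the lemmas behind it ask for $\mathrm{poly}(n)/\delta^3$.
\item We prove the LCNN theorem with a different mask and explicit constants. With two or more layers, the relative error of the feature map even tends to infinity with the width.
\item We show that the LCNN statement, as printed, needs non-degeneracy conditions. For a single layer its lower constant must depend on the input, and we prove it in that form.
\end{itemize}

\section{Related Work}

\textbf{Pruning Random Networks.}
Two ideas below come from \cite{LLQW}: kernels with a small sum hardly affect the pooled output, and a distance up to rotation can be bounded by comparing norms. We know of no other proofs of their theorems. It is known that a mask correlated with random weights can put a signal into a network \cite{Zhou,Malach}. Our mask is an elementary instance of this.

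\textbf{Training Wide ReLU Networks.}
Li and Liang \cite{LL} observed that few activations change during training. Du et al.\ \cite{DZPS} combined Gaussian anti-concentration with an induction in which geometric decay of the residual keeps every neuron near its starting point; see also \cite{DLLWZ}. Both \cite{LLQW} and the present paper use that scheme. Arora et al.\ \cite{Arora} compare the residual with the linear recursion given by the limiting Gram matrix, building on the convergence theorem of \cite{DZPS}. We use this comparison as the induction step itself, so no separate convergence proof is needed.

\textbf{Sharper and Simpler Analyses.}
Song and Yang \cite{SY} exploit independence across neurons, as we do. Oymak and Soltanolkotabi \cite{OS} work with perturbations of the Jacobian. Both use stronger concentration tools and obtain better widths for fully connected networks. Nguyen \cite{Nguyen} gives a short convergence proof that controls the hidden layers by a Lipschitz bound. It draws its contraction from training the output layer, so it does not apply to the finetuning phase here, where that layer is frozen.

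\section{Image-level Outputs Do Not Control Pruned Features}

\subsection{Preliminary}

\textbf{Norms.}
For vectors, signals and weight tensors, $\|\cdot\|$ is the Euclidean norm of the entries. For matrices acting on vectors, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The normalized distance is
\[
dist^N_{l_2}(A,B)=\frac{\|A-B\|}{\sqrt{\|A\|\,\|B\|}}.
\]

\textbf{Convolution and Pooling.}
A signal $x\in\R^{c\times D}$ has $c$ channels $x_1,\dots,x_c$ and $D$ positions, indexed cyclically. A tensor $W\in\R^{c'\times c\times(2s+1)}$ consists of kernels $w_{ik}\in\R^{2s+1}$. We write
\[
(W*x)_{i,j}=\sum_{k=1}^c\sum_{l=-s}^s w_{ik,l}\,x_{k,j+l},\qquad
P_ax=\frac1D\sum_{j=1}^D x_{:,j},\qquad
(\nabla x)_{i,j}=x_{i,j+1}-x_{i,j}.
\]
A signal is \emph{constant} if $\nabla x=0$.

\textbf{LCNN.}
This is the map $\cC(x)=W^L*\cdots*W^0*x$, where $W^\ell\in\R^{m_{\ell+1}\times m_\ell\times(2s+1)}$ and $m_0=c$.

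\textbf{ORCNN.}
Let $d=c(2s+1)$, and let $\phi_k(x)\in\R^d$ be the patch of $x$ at positions $k-s,\dots,k+s$. With filters $W=(w_1,\dots,w_m)$ in $\R^d$ and $\sigma(t)=\max(t,0)$, the network is
\[
f_{a,W}(x)=\frac1{\sqrt m\,D}\sum_{r=1}^m a_r\sum_{k=1}^D\sigma(\ip{w_r}{\phi_k(x)}).
\]

\subsection{Pruning in LCNN}

The phrase ``with high probability'' is not quantified in \cite{LLQW}. We take it to mean with probability tending to $1$ as $\min(m_1,\dots,m_{L+1})\to\infty$, with $x,p,s,L$ fixed. As in \cite[Lemma A.2]{LLQW}, pruning a proportion $p$ means that the kernels are removed independently, each with probability $p$. The realized proportion then tends to $p$.

\begin{theorem}\label{th:L}
Let $s,L\ge1$, let the weights of $\cC$ be i.i.d.\ $\mathcal N(0,\Delta)$, and let $x$ be non-constant with $P_ax\ne0$. For every $0<p\le1/6$, one can prune a proportion $p$ of the weights so that, with high probability, the resulting network $\cC'$ satisfies
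\begin{equation}\label{eq:L}
\frac{\|P_a\cC(x)-P_a\cC'(x)\|}{\|P_a\cC(x)\|}<C_1p^{3/2},
\qquad
\frac{\|\cC(x)-\cC'(x)\|}{\|\cC(x)\|}>C_2p^{1/2},
\end{equation}
with $C_1=3(L+1)$ and $C_2=1$. In fact the second ratio tends to infinity in probability.
\end{theorem}

This covers the original range $p<0.11$. The conditions on $x$, $s$ and $L$ are not printed in \cite{LLQW}, but none can be dropped. If $P_ax=0$, the first ratio is undefined. If $x$ is constant, or if $s=0$ and $c=1$, the two ratios are equal for every mask, so \eqref{eq:L} fails for small $p$ whatever the constants. If $L=0$, then \eqref{eq:L} holds with a constant $C_2$ that necessarily depends on $x$. Appendix \ref{app:L} proves the theorem and this last assertion.

\subsection{Finetuning in ORCNN}

Fix samples $(\mathbf x_i,y_i)_{i\le n}$ with $|y_i|\le Y$, whose patches $z_{ik}=\phi_k(\mathbf x_i)$ satisfy $\|z_{ik}\|\le1$. Training means gradient descent on $\frac12\sum_i(f_{a,W}(\mathbf x_i)-y_i)^2$ with respect to the filters, with $\sigma'(0)=1$. Let $0<p<1$ and $q=1-p$, with $qm$ an integer.

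\begin{itemize}
\item \textbf{Pre-trained Phase.} Draw $w_r\sim\mathcal N(0,I_d)$ and uniform signs $a_r$, all independent. Training for any number of steps gives $W_{pre}$.
\item \textbf{Pruning Phase.} Keep $qm$ filters and fix the others at zero. The initial values of the kept pairs $(a_r,w_r)$ are assumed to remain i.i.d.\ with the law above. This holds whenever the kept set is independent of the initialization.
\item \textbf{Finetuning Phase.} Restart the kept filters from their initial values. Training for any number of steps gives $W_{fin}$.
\end{itemize}

Assume that the limiting Gram matrix
\[
G^\infty_{ij}=\frac q{D^2}\sum_{k,l=1}^D\ip{z_{ik}}{z_{jl}}\;
\mathbb P_{w\sim\mathcal N(0,I_d)}\{\ip w{z_{ik}}\ge0,\ \ip w{z_{jl}}\ge0\}
\]
has least eigenvalue $\lambda_0>0$. This is the setting of \cite[Propositions B.1, B.3, B.4]{LLQW}, except that we allow patches of norm less than $1$. Let $\mathbb O$ be the group of all linear isometries of $\R^{m\times d}$. It contains the rotations in any narrower sense.

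\begin{theorem}\label{th:R}
Let $0<\delta<1$ and put
\[
\rho=\min\Big\{\frac{\lambda_0}{16n^{3/2}},\frac{p^2}{32}\Big\},
\qquad
m_*=\frac{8(5+Y^2)\,n^2}{\delta\,\lambda_0^2\,\rho^2}.
\]
Suppose $m\ge m_*$ and the learning rate in each phase is at most $1/n$. With probability at least $1-\delta$, simultaneously for all durations of the two phases,
\[
\min_{Q\in\mathbb O}dist^N_{l_2}(QW_{fin},W_{pre})\ge\frac p2.
\]
\end{theorem}

In particular $m=\Omega(\mathrm{poly}(n)/\delta^2)$ suffices. The hidden constant depends on $\lambda_0$, $Y$ and $p$, as it does in \cite{LLQW}. There $p$ enters when a $1+o(1)$ factor is absorbed in the gap between $q^{-1/4}-q^{1/4}$ and $p/2$. Appendix \ref{app:R} gives the proof. It also shows that $a$ may be trained in the pre-trained phase.

\section{Method}

\subsection{A One-sided Mask}

The mask in \cite{LLQW} removes every kernel whose sum is small. The remaining weights are still centered, so the damage to the feature map has to be found in second moments, frequency by frequency. We remove a kernel only if its sum is small \emph{and} $w_1<w_0$. The second condition is independent of the sum, which is all that pooling sees. But it gives every pruned kernel the same nonzero mean, a multiple of $\nabla$. These means add up over the paths through the network, whereas the original weights cancel. The lower bound becomes a first-moment effect.

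\subsection{Contracting the Residual Directly}

We estimate the residual vector and never expand the loss. A gradient step on one filter changes its output by a fixed linear function of the residual, up to a relative error determined at initialization. Averaging over filters shows that each step is a small perturbation of one deterministic contraction. No Gram matrix along the trajectory is needed. There is also no term quadratic in the step size, which is why the learning rate may be $1/n$ in place of $O(\lambda_0/n^2)$.

\section{Conclusion}

Both theorems of \cite{LLQW} follow from Chebyshev's inequality and elementary estimates. For the LCNN, the simplification comes from the choice of mask. For the ORCNN, it comes from comparing each step directly with the limiting linear recursion. We have not tried to optimize the widths.

\appendix

\section{Proof of Theorem \ref{th:L}}\label{app:L}

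Both ratios are invariant under scaling the weights, so let the weights be standard normal. Put $K=2s+1$ and $N=m_1\cdots m_{L+1}$. We may assume that the channel sum $\sum_jx_j$ is non-constant. If it is constant, negate one non-constant channel of $x$ together with the kernels that read it. This changes neither the law of the weights nor the output under any mask.

\textbf{The Mask.}
For a kernel $w$, the variables $\xi=K^{-1/2}\sum_lw_l$ and $\gamma=(w_1-w_0)/\sqrt2$ are its coordinates in two orthonormal directions. Choose $\theta$ with $\mathbb P\{|\xi|\le\theta\}=2p$. The normal density exceeds $1/3$ on $[-\frac12,\frac12]$, so $\theta<3p$. Set
\[
w'=0\quad\text{if }|\xi|\le\theta\text{ and }\gamma<0,\qquad w'=w\quad\text{otherwise}.
\]
Each kernel is removed with probability $p$. The $\gamma$-coordinate of $\E w'$ is $2p/\sqrt{2\pi}$, and its component orthogonal to that direction vanishes by symmetry. Hence, for every one-channel signal $u$,
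\begin{equation}\label{eq:mean}
(\E w')*u=\frac p{\sqrt\pi}\nabla u.
\end{equation}

\textbf{The Pooled Output.}
Let $A^\ell$ and $B^\ell$ be the matrices of the values $\xi$ in layer $\ell$ before and after pruning, and let $v=K^{(L+1)/2}P_ax$. Then $P_a\cC(x)=A^L\cdots A^0v$, and
\begin{equation}\label{eq:tel}
P_a\cC(x)-P_a\cC'(x)=\sum_{\ell=0}^L A^L\cdots A^{\ell+1}(A^\ell-B^\ell)B^{\ell-1}\cdots B^0v.
\end{equation}
The factors of each product are independent. Each has i.i.d.\ centered entries with variance at most $1$ and fourth moment at most $3$. For $A^\ell-B^\ell$ the variance is at most $p\theta^2$.

If such a matrix $T$ has $k$ rows and entry variance $\tau$, and $u$ is a unit vector, then $\|Tu\|^2/k$ has mean $\tau$ and variance at most $3/k$. Apply Chebyshev's inequality one factor at a time, conditionally on the earlier factors. It follows that the squared norm of each product, divided by $N\|v\|^2$, tends in probability to the product of the entry variances. This limit is $1$ for $P_a\cC(x)$ and at most $p\theta^2<9p^3$ for each term of \eqref{eq:tel}. The triangle inequality gives the first bound in \eqref{eq:L}.

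\textbf{The Feature Map.}
For each of the $N$ paths $\mathbf i=(i_1,\dots,i_{L+1})$, with $1\le i_\ell\le m_\ell$, put
\[
Z_{\mathbf i}=(w^L_{i_{L+1}i_L})'*\cdots*(w^1_{i_2i_1})'*\sum_{j=1}^c(w^0_{i_1j})'*x_j\ \in\R^D.
\]
The sum of the channels of $\cC'(x)$ is $\sum_{\mathbf i}Z_{\mathbf i}$. The $Z_{\mathbf i}$ have a common law, which has a finite second moment and does not depend on the widths. By \eqref{eq:mean} their mean is
\[
\bar Z=(p/\sqrt\pi)^{L+1}\,\nabla^{L+1}\sum_jx_j.
\]
This is nonzero, because the difference of a non-constant cyclic signal is nonzero with sum zero, and so is again non-constant.

Two paths that differ in every coordinate give independent terms. All but a fraction at most $\sum_{\ell\ge1}1/m_\ell$ of the pairs are of this kind. Therefore
\[
\E\Big\|\frac1N\sum_{\mathbf i}Z_{\mathbf i}-\bar Z\Big\|^2\le\E\|Z_{\mathbf i}\|^2\sum_{\ell=1}^{L+1}\frac1{m_\ell}\longrightarrow0.
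\]
By Cauchy--Schwarz, $\|\cC'(x)\|\ge N\|\bar Z\|/(2\sqrt{m_{L+1}})$ with high probability. Thus $\|\cC'(x)\|/\sqrt N$ tends to infinity in probability, since $N/m_{L+1}=m_1\cdots m_L\to\infty$. On the other hand $\E\|\cC(x)\|^2=K^{L+1}N\|x\|^2$, so $\|\cC(x)\|/\sqrt N$ is bounded in probability. The second ratio in \eqref{eq:L} therefore tends to infinity. \qed

\medskip
The remaining case of a single layer is as follows.

\begin{proposition}
For $L=0$, under the other hypotheses of Theorem \ref{th:L}, \eqref{eq:L} holds with high probability with $C_1=3$ and $C_2=\|\nabla x\|/(2\sqrt K\|x\|)$. No positive constants depending only on $s$ work for all such $x$ and $p$.
\end{proposition}

\begin{proof}
The proof of the first bound is unchanged. The signal $(w-w')*x_j$ vanishes outside an event of probability $p$, and its mean is $-(p/\sqrt\pi)\nabla x_j$. By Cauchy--Schwarz its total variance is at least $(1/p-1)p^2\|\nabla x_j\|^2/\pi$. These variances add over $j$, and the output channels are i.i.d. By the law of large numbers, the square of the second ratio tends to a limit of at least $p(1-p)\|\nabla x\|^2/(\pi K\|x\|^2)>C_2^2p$.

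For the last claim take $c=1$ and $x=\mathbf 1+p^{3/2}u$, where $P_au=0$ and $\|u\|=\|\mathbf 1\|$. By the law of large numbers, $\|W^0\|\|u\|\le2\|W^0*\mathbf 1\|$ with high probability. The removed part $R$ under any mask then satisfies $\|R*u\|\le\sqrt K\|W^0\|\|u\|\le2\sqrt K\|W^0*\mathbf 1\|$. Also $\|W^0*x\|\ge\|W^0*\mathbf 1\|$, and the first ratio equals $\|R*\mathbf 1\|/\|W^0*\mathbf 1\|$. So the second ratio exceeds the first by at most $2\sqrt Kp^{3/2}$, which contradicts \eqref{eq:L} for small $p$.
\end{proof}

\section{Proof of Theorem \ref{th:R}}\label{app:R}

\textbf{Notation.}
Define $g(w)\in\R^n$ and $J(w)\in\R^{n\times d}$ by
\[
g(w)_i=\frac1{\sqrt nD}\sum_k\sigma(\ip w{z_{ik}}),\qquad
J(w)_{i,:}=\frac1{\sqrt nD}\sum_k\I\{\ip w{z_{ik}}\ge0\}\,z_{ik}^{\top}.
\]
Then $\|J(w)\|_F\le1$. For standard normal $w$ we have $\E\|g(w)\|^2\le1$, and $H=\E\,J(w)J(w)^\top$ equals $G^\infty/(qn)$. Put $\mu=\lambda_0/n\le1$ and $\varepsilon=\mu\rho/2$, so that
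\[
\varepsilon\le\rho\le\sqrt n\rho\le\mu/16.
\]

We treat both phases at once. Number the filters being trained $1,\dots,M$, where $M=m$ or $M=qm$. Let $\eta$ be the learning rate and $h=n\eta\le1$. Let $e_t$ be the residual at step $t$ divided by $\sqrt{mn}$. Gradient descent reads
\begin{equation}\label{eq:gd}
e_t=\frac1m\sum_{r\le M}a_rg(w_r(t))-\frac y{\sqrt{mn}},\qquad
w_r(t+1)=w_r(t)-ha_rJ(w_r(t))^\top e_t.
\end{equation}
The eigenvalues of $\frac MmH$ lie in $[\mu,1]$, so $\|I-h\frac MmH\|_{op}\le1-h\mu$.

\textbf{One Filter.}
Put
\[
b(w)=\frac1{\sqrt nD}\sum_{i,k}\|z_{ik}\|\;\I\{|\ip w{z_{ik}}|\le\rho\|z_{ik}\|\}.
\]
On the closed ball of radius $\rho$ about $w$, only the activations counted in $b(w)$ can switch. Summing their contributions shows that on this ball $\|J(u)-J(w)\|_{op}\le b(w)$, and $u\mapsto g(u)-J(w)u$ is $b(w)$-Lipschitz. Consequently, if $u$ and $u^+=u-J(u)^\top v$ both lie in the ball, then
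\begin{equation}\label{eq:one}
\|g(u^+)-g(u)+J(w)J(w)^\top v\|\le2b(w)\|v\|.
\end{equation}
The normal density is below $1/2$, so $\E b\le\sqrt n\rho$. Since $b\le\sqrt n$, also $\E b^2\le n\rho\le1$.

\textbf{Initialization.}
Write $J_r=J(w_r(0))$ and $b_r=b(w_r(0))$, and consider
\begin{equation}\label{eq:four}
\|e_0\|,\quad
\Big\|\frac1m\sum_{r\le M}(J_rJ_r^\top-H)\Big\|_F,\quad
\Big|\frac1m\sum_{r\le M}(b_r-\E b)\Big|,\quad
\Big|\frac1m\sum_{r\le M}\Big(\frac{\|w_r(0)\|^2}d-1\Big)\Big|.
\end{equation}
The summands, including the $a_rg(w_r(0))$ in $e_0$, are centered and independent across $r$. So the four second moments are at most $(1+Y^2)/m$, $1/m$, $1/m$ and $2/m$. By Chebyshev's inequality, all four quantities are at most $\varepsilon$ in both phases, except with probability at most
\[
\frac{2(5+Y^2)}{m\varepsilon^2}=\frac{\delta m_*}m\le\delta.
\]
We work on this event. The rest of the proof is deterministic.

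\textbf{Induction.}
We claim that $\|e_t\|\le\varepsilon(1-h\mu/2)^t$ for all $t$. This holds at $t=0$. Suppose it holds up to time $t$. By \eqref{eq:gd}, the distance travelled by any filter up to time $t+1$ is at most
\begin{equation}\label{eq:path}
h\sum_{\tau\le t}\|e_\tau\|\le2\varepsilon/\mu=\rho.
\end{equation}
So \eqref{eq:one} applies with $w=w_r(0)$, $u=w_r(t)$ and $v=ha_re_t$. Multiply the vector in \eqref{eq:one} by $a_r/m$, sum over $r$, and use the bounds on the two middle quantities in \eqref{eq:four}:
\[
\Big\|e_{t+1}-\Big(I-h\frac MmH\Big)e_t\Big\|
\le h\big(\varepsilon+2(\sqrt n\rho+\varepsilon)\big)\|e_t\|
\le\frac{h\mu}2\|e_t\|.
\]
Hence $\|e_{t+1}\|\le(1-h\mu/2)\|e_t\|$, which proves the claim. By \eqref{eq:path}, every filter stays within $\rho$ of its initial value at all times, and in the limit $t\to\infty$.

\textbf{Comparing Norms.}
Let $\alpha=\|W_{fin}\|/\sqrt{md}$, $\beta=\|W_{pre}\|/\sqrt{md}$ and $\kappa=1-p/2$. The last quantity in \eqref{eq:four} and the bound \eqref{eq:path} give
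\[
\alpha\le\sqrt{q+\rho}+\rho,\qquad\beta\ge\sqrt{1-\rho}-\rho\ge1-2\rho.
\]
Since $\rho\le p^2/32$, we have $(\kappa-3\rho)^2\ge q+p^2/4-6\rho\ge q+\rho$. Thus $\alpha\le\kappa-2\rho\le\kappa\beta$. For every $Q\in\mathbb O$,
\[
dist^N_{l_2}(QW_{fin},W_{pre})\ge\frac{\beta-\alpha}{\sqrt{\alpha\beta}}\ge1-\frac\alpha\beta\ge\frac p2.
\]
This proves Theorem \ref{th:R}. \qed

\medskip
The analysis in \cite{LLQW} keeps $a$ fixed, but their description of the pre-trained phase allows it to change. The same induction covers that reading. The corresponding convergence result for gradient flow is in \cite{DZPS}.

\begin{proposition}
Theorem \ref{th:R} remains true if pre-training updates both $a$ and $W$ with learning rate at most $1/(3nd)$, provided $m\ge2B^2m_*$, where $B=1+\sqrt{2d+4\log(2m/\delta)}$.
\end{proposition}

The width condition holds once $m\ge Cm_*(d+\log m_*)$ for an absolute constant $C$. So for fixed $d$, width $\Omega(\mathrm{poly}(n)/\delta^2)$ again suffices.

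\begin{proof}
Take $\varepsilon=\mu\rho/(2B)\le\rho/4$. The bounds on \eqref{eq:four} now fail with probability at most $\delta/2$. Since $\E\exp(\|w\|^2/4)=2^{d/2}$, Markov's inequality gives $\max_r\|w_r(0)\|\le B-1$ except with probability at most $\delta/2$. Only the induction for the pre-trained phase needs to change.

The extra update is $a_r(t+1)=a_r(t)-h\,g(w_r(t))^\top e_t$. Add to the inductive hypothesis that every $a_r$ and $w_r$ is within $\rho$ of its initial value up to time $t$. Up to that time $|a_r|\le B$ and $\|g(w_r)\|\le\|w_r\|\le B$. So by time $t+1$ each $a_r$ and $w_r$ has travelled at most $2B\varepsilon/\mu=\rho$. In particular $|a_r(t+1)a_r(t)-1|\le3\rho$.

Write the change in $a_rg(w_r)$ as $a_r^+\big(g(w_r^+)-g(w_r)\big)+(a_r^+-a_r)g(w_r)$, where $+$ marks time $t+1$. Applying \eqref{eq:one} to the first part gives
\[
\|e_{t+1}-(I-hH-hP_t)e_t\|\le h\big(\varepsilon+3\rho+3(\sqrt n\rho+\varepsilon)\big)\|e_t\|\le\frac{h\mu}2\|e_t\|,
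\]
where $P_t=\frac1m\sum_rg(w_r(t))g(w_r(t))^\top$. This matrix is positive semidefinite, and $\|P_t\|_{op}\le(\sqrt{d(1+\varepsilon)}+\rho)^2\le2d$. So the eigenvalues of $H+P_t$ lie in $[\mu,3d]$. As $h\le1/(3d)$, we again get $\|e_{t+1}\|\le(1-h\mu/2)\|e_t\|$. The comparison of norms is unchanged.
\end{proof}

\end{document}
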